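\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{Exact convergence curves of sampled greedy Motzkin-Kaczmarz methods for Gaussian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
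\maketitle
\renewcommand{\abstractname}{Summary}

\begin{abstract}
The known convergence factors of greedy Kaczmarz methods are one-step bounds and do not describe the convergence that is observed. We determine the actual convergence curves of the greedy randomized Motzkin-Kaczmarz (GRMK) method, the greedy randomized Kaczmarz (GRK) method and their block versions, when each step applies the selection rule to a random sample of a fixed number of rows. The sampling Kaczmarz-Motzkin method is a special case. The matrix is $m\times n$ Gaussian with finitely many row scalings, the solution is independent of it, and $m/n\to\alpha\in(0,\infty)$. Over $O(n)$ iterations, the error converges to a deterministic curve given by a recursion for a single row. It follows that the sampled GRMK and GRK methods have the same curve on i.i.d.\ Gaussian matrices, and so do their block versions. With unequal row norms, the GRMK rule can be strictly faster in an initial phase. The versions that inspect all $m$ rows in each step are not covered.
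\end{abstract}

\section{Introduction}\label{sec1}
Let
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},
\end{equation}
be a consistent linear system. A step of the Kaczmarz method \cite{K} picks a row $A^{(i)}$ and sets
\[
x_{k+1}=x_k+\frac{r_k^{(i)}}{\|A^{(i)}\|_2^2}(A^{(i)})^T,\qquad r_k=b-Ax_k .
\]
Strohmer and Vershynin \cite{SV} proved linear convergence for randomly chosen rows. Greedy methods let the residual guide the choice. The maximum residual rule \cite{Ag,MS} ranks the rows by $|r_k^{(i)}|$, and the maximum distance rule ranks them by $|r_k^{(i)}|/\|A^{(i)}\|_2$; see \cite{Nu}. The greedy randomized Kaczmarz (GRK) method of Bai and Wu \cite{BW,BW2} draws the working row from those whose distance passes a threshold. Zhang and Li \cite{ZL} put the threshold on the residual and obtained the greedy randomized Motzkin-Kaczmarz (GRMK) method. They also studied the corresponding block methods, called GMBK for the residual and GDBK for the distance; see also \cite{NZ}.

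Three observations in \cite{ZL} are not explained by the bounds proved there. The convergence factors are far from the actual rates. On Gaussian matrices the GRMK and GRK methods behave almost identically, and so do the block methods. Finally, the GRMK method is sometimes the faster one, although its factor is worse. The one-step bound for the GRK method is sharpened in \cite{Su}. The analyses in \cite{HN,HM} express the progress of a step through the dynamic range of the residual, and estimate this range for Gaussian matrices by means of rows that are independent of the iterate. When $m$ is proportional to $n$, however, a constant reduction of the error involves a constant fraction of the rows, many of them more than once. The dependence between the rows and the iterate then has to be computed.

We carry out this computation for the sampled form of the four methods, in which the rule is applied to $\beta$ random rows in each step. This is how the sampling Kaczmarz-Motzkin (SKM) method \cite{DHN} is obtained from Motzkin's method; see \cite{JWJ} for the distance rule. A step then costs $O(n)$ operations. For fixed $\beta\ge2$, Gaussian matrices with finitely many row scalings and $m/n\to\alpha$, we prove that the normalized squared error after $\lfloor tn\rfloor$ steps tends to a deterministic function $q(t)$, and we give a recursion for $q$. To our knowledge, this is the first exact description of a greedy Kaczmarz method that uses a bounded number of rows per step in this regime. The methods tested in \cite{BW,ZL} correspond to $\beta=m$, which our proof does not reach.

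Limits of this type, known as dynamical mean-field limits, have been proved for gradient flows \cite{CCM}, for stochastic gradient methods with large batches \cite{Ge}, and recently for multi-pass stochastic gradient descent with small batches \cite{FW}. The last paper is the closest to ours. Our recursion has the form found in these works, with a Gaussian process and a memory kernel. There, the rows used in a step are chosen independently of the iterate. Greedy selection adds a discontinuity: one expects a perturbation of size $\varepsilon$ to change a fraction $\varepsilon$ of the decisions, and so to move the iterate by $\sqrt\varepsilon$. This obstructs a direct comparison with a time discretization. We instead let the discretization copy the true decisions. We show that the copied information has small entropy, and we remove its influence with Talagrand's transportation inequality \cite{Ta}. The matrix is handled by the Gaussian conditioning technique of \cite{Bo,BM}.

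Section \ref{sec2} lists the methods and the tools. The recursion and the main theorem are given in Section \ref{sec3}, and the theorem is proved in Section \ref{sec4}. Section \ref{sec5} compares the methods.

\section{Notation and preliminaries}\label{sec2}
For vectors in $\R^m$ or $\R^n$ we use the scaled norm $\|\cdot\|=\|\cdot\|_2/\sqrt n$ and its inner product $\langle\cdot,\cdot\rangle$. The entrywise product is $\circ$, and $\KL$ is the relative entropy.

\begin{assumption}\label{ass}
Let $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. Let $A=\mathrm{diag}(\rho_1,\dots,\rho_m)U$, where $U$ has independent $N(0,1/n)$ entries. The numbers $\rho_i$ are deterministic and lie in a fixed finite set $\mathcal P\subset(0,\infty)$, and their empirical law tends to $\pi$. Let $b=Ax_\natural$, where $x_\natural\ne0$ is independent of $U$. The parameters $\beta\ge2$ and $\theta\in[0,1]$ are fixed.
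\end{assumption}

We fix a horizon $T>0$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\theta,\mathcal P,\pi$ and $T$.

\begin{alg}\label{alg1}
The sampled GRMK, GRK, GMBK and GDBK methods for the system (\ref{sys}).\\
INPUT: $A$, $b$, $\beta$, $\theta$, and $x_0=0$.\qquad OUTPUT: $x_1,x_2,\dots$\\
For $k=0,1,2,\dots$ do
\begin{enumerate}
\item Draw an ordered sample $\tau_k$ of $\beta$ distinct rows uniformly at random.
\item For $i\in\tau_k$, set $y_i=|r_k^{(i)}|$ (GRMK, GMBK) or $y_i=|r_k^{(i)}|/\|A^{(i)}\|_2$ (GRK, GDBK).
\item With $\lambda_i=\|A^{(i)}\|_2^2/\|A_{\tau_k}\|_F^2$, determine
\[
\mathcal I_k=\Big\{i\in\tau_k:\ y_i^2\ge\theta\max_{l\in\tau_k}y_l^2+(1-\theta)\sum_{l\in\tau_k}\lambda_ly_l^2\Big\}.
\]
\item For GMBK and GDBK, set $\mathcal J_k=\mathcal I_k$. Otherwise set $\mathcal J_k=\{i\}$, where $i\in\mathcal I_k$ is drawn with probability proportional to $|r_k^{(i)}|^2/\|A^{(i)}\|_2^2$ (GRMK) or to $|r_k^{(i)}|^2$ (GRK), and uniformly if these numbers all vanish.
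\item Set $x_{k+1}=x_k+A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k)$.
\end{enumerate}
\end{alg}

\begin{remark}
The rules of \cite{BW,ZL} have $\theta=1/2$, and other values give their relaxed versions. For $\theta=1$, the sampled GRMK method is the SKM method.
\end{remark}

We need two facts about Gaussian vectors.

\begin{lemma}[\cite{Ta}]\label{lemT}
A random vector $\bg$ with law $\mu$ can be coupled with a standard Gaussian vector $\tilde\bg$ so that $\E\|\bg-\tilde\bg\|_2^2\le2\,\KL(\mu\,\|\,N(0,I))$.
\end{lemma}

Let $\bv_0\in\R^n$ be fixed with $\|\bv_0\|_2=1$, and let $\bw_1,\dots,\bw_J\in\R^m$. Let $\bu_1,\bu_2,\dots$ be the Gram--Schmidt vectors of $\bw_1,\bw_2,\dots$, and let $\bv_0,\bv_1,\dots$ be those of $\bv_0,U^T\bu_1,U^T\bu_2,\dots$, all normalized in $\|\cdot\|_2$. Let $P_j$ and $Q_j$ project onto the spans of the $\bu_l$ and of the $\bv_l$ with $l\le j$, with $P_0=0$ and $\bu_0=0$. Using auxiliary independent standard Gaussian vectors $\bn_j,\bn_j'$, put
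\[
\bg_j'=\sqrt n(I-Q_{j-1})U^T\bu_j+Q_{j-1}\bn_j',\qquad
\bg_j=\sqrt n(I-P_j)U\bv_j+P_j\bn_j .
\]
If $\bw_j$ lies in the span of its predecessors, we set $\bu_j=0$, $\bv_j=0$, $\bg_j'=\bn_j'$ and $\bg_j=\bn_j$ instead. We have $\sqrt n\,U\bv_0=\bg_0$. Since $U^T\bu_l$ lies in the range of $Q_l$,
\begin{equation}\label{cond}
\sqrt n\,U\bv_j=(I-P_j)\bg_j+\|(I-Q_{j-1})\bg_j'\|_2\,\bu_j\qquad(j\ge1,\ \bv_j\ne0).
\end{equation}

\begin{lemma}[cf.\ \cite{Bo,BM}]\label{lemG}
Suppose that each $\bw_j$ is a function of the vectors $U\bv_l,U^T\bu_l$ with $l<j$ and of external variables that are independent of $U$ and of the auxiliary vectors. Then $\bg_0,\bg_1',\bg_1,\dots,\bg_J',\bg_J$ are independent standard Gaussian vectors, independent of the external variables.
\end{lemma}

\begin{proof}
Fix the external variables and reveal $U\bv_0,U^T\bu_1,U\bv_1,\dots$ in turn. At each stage $PU$ and $UQ$ are known for the current projectors. By induction and orthogonal invariance, $(I-P)U(I-Q)$ is conditionally distributed as the same compression of an independent copy of $U$. The auxiliary vectors supply the missing coordinates.
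\end{proof}

Steps 2--4 of Algorithm \ref{alg1} map the norms and the signed distances $z\in\R^\beta$ of the sampled rows to a distribution on subsets of $\{1,\dots,\beta\}$. We call this map the rule. Solving the inequality of step 3 for $y_r$ gives
\begin{equation}\label{thr}
r\in\mathcal I\iff y_r\ge T_r,\qquad
T_r^2=\frac{\theta\max_{l\ne r}y_l^2+(1-\theta)\sum_{l\ne r}\lambda_ly_l^2}{1-(1-\theta)\lambda_r}.
\end{equation}
Here $T_r$ is a monotone norm of $(y_l)_{l\ne r}$, and $c\max_{l\ne r}y_l\le T_r\le\max_{l\ne r}y_l$. As a function of its largest argument it increases with slope at least $c$. In particular,
\begin{equation}\label{big}
|z_r|\ge c\|z\|_\infty\qquad(r\in\mathcal I).
\end{equation}

Let $\nu$ be a law on $\mathcal P\times\R$. Define $f(\rho,z;\nu)$ as the probability that a sampled row with norm $\rho$ and signed distance $z$ enters $\mathcal J$, when the other $\beta-1$ rows are independent with law $\nu$. Write
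\[
|\nu-\nu'|_K=\sup\{|(\nu-\nu')(\{\rho\}\times B)|:\ \rho\in\mathcal P,\ B\text{ an interval}\}.
\]
Although the rule is discontinuous, $f$ is stable in the following sense.

\begin{lemma}\label{lemR}
Suppose that $\nu^*(\{\rho\}\times B)\le C|B|$ for all intervals $B$. Then $f(\rho,\cdot\,;\nu^*)$ is Lipschitz. Moreover, let $(\rho,z,\hat z)$ be any random triple, and let $\nu$ and $\hat\nu$ be the laws of $(\rho,z)$ and $(\rho,\hat z)$. Then
\[
\|f(\rho,z;\nu)-f(\rho,\hat z;\nu^*)\|_{L^2}\le C\big(\|z-\hat z\|_{L^2}+|\hat\nu-\nu^*|_K\big).
\]
\end{lemma}

\begin{proof}
Put $\kappa=|\hat\nu-\nu^*|_K$. For a sample with distances $z\in\R^\beta$, let $V(z,\varepsilon)$ be the largest change of the rule, in total variation, when each distance moves by at most $\varepsilon$. By (\ref{thr}) and (\ref{big}),
\begin{equation}\label{osc}
V(z,\varepsilon)\le\mathbf 1\{\min_r|y_r-T_r|\le C\varepsilon\}
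+C\min\{1,\varepsilon/\|z\|_\infty\}\,\mathbf 1\{|\mathcal I|\ge2\}.
\end{equation}
Fix one row $r_0$ of the sample, and let the others be independent with law $\hat\nu$. We claim that
\begin{equation}\label{avg}
\E V(z,\varepsilon)\le C(\varepsilon+\kappa).
\end{equation}
For $r\ne r_0$, the event $|y_r-T_r|\le C\varepsilon$ confines $|z_r|$ to an interval of length $C\varepsilon$ determined by the norms and the other distances. For $r=r_0$, it confines the largest argument of $T_r$ in the same way. This bounds the first term of (\ref{osc}). If $\mathcal I$ contains two rows $l,l'$ other than $r_0$, the second term is controlled by
\[
\E\min\Big\{1,\frac{\varepsilon}{\max(|z_l|,|z_{l'}|)}\Big\}
\le\int_0^1\min\{1,C(\varepsilon/t+\kappa)^2\}\,dt\le C(\varepsilon+\kappa).
\]
If $\mathcal I$ contains $r_0$ and another row $l$, then $|z_l|\le C|z_{r_0}|$. This contributes at most $C\min\{1,\varepsilon/|z_{r_0}|\}(|z_{r_0}|+\kappa)$. Thus (\ref{avg}) holds, and its case $\kappa=0$ gives the Lipschitz property.

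Now complete $(\rho,z,\hat z)$ to two samples, using two independent sets of $\beta-1$ copies of the triple. Let $\hat Z$ and $\hat Z'$ be the vectors of hatted distances, and let $\varepsilon_r=|z_r-\hat z_r|$ for each of the $2\beta-1$ rows. Since $V$ increases with $\varepsilon$,
\[
\|f(\rho,z;\nu)-f(\rho,\hat z;\hat\nu)\|_{L^2}^2\le\sum_r\E\big[V(\hat Z,\varepsilon_r)V(\hat Z',\varepsilon_r)\big].
\]
Suppose that $r$ belongs to the first sample. Apply (\ref{avg}) to the second sample conditionally on the first, and then to the first conditionally on row $r$. The term is at most $C\E(\varepsilon_r+\kappa)^2$. The other terms are symmetric.

Finally, as one $|z_l|$ increases, each row enters or leaves $\mathcal I$ at most once, and between these changes the selection probabilities are monotone. They therefore have bounded variation in each distance. Replacing $\hat\nu$ by $\nu^*$ in one row at a time gives $|f(\rho,\hat z;\hat\nu)-f(\rho,\hat z;\nu^*)|\le C\kappa$.
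\end{proof}

\section{The limiting convergence curve}\label{sec3}
Algorithm \ref{alg2} describes one typical row. Its index $j$ counts windows of $\Delta n$ steps. The variable $a_j$ records whether the row is sampled in window $j$, the variable $\sigma_j$ records whether it is selected, and $d_j$ is its signed distance at the end of the window.

\begin{alg}\label{alg2}
The single-row recursion.\\
INPUT: $\alpha$, $\pi$, the rule, and a step $\Delta>0$.\qquad OUTPUT: kernels $K,R$ and laws $\nu_j$.\\
Let $\rho\sim\pi$, let the $a_j$ be Bernoulli with mean $p=1-e^{-\beta\Delta/\alpha}$, and let the $\omega_j$ be uniform on $[0,1]$. These variables are independent of each other and of a centered Gaussian sequence $(\xi_j)$, whose covariance $K$ is built below. Set $K(0,0)=R(0,0)=1$, $Y_0=0$ and $d_0=\xi_0$.\\
For $j=1,2,\dots$ do
\begin{enumerate}
\item Let $\nu_{j-1}$ be the law of $(\rho,d_{j-1})$, and set
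\[
\sigma_j=a_j\mathbf 1\{\omega_j\le f(\rho,d_{j-1};\nu_{j-1})\},\qquad w_j=\sigma_jd_{j-1}.
\]
\item Let $\sum_{l<j}\Gamma(j,l)\xi_l$ be the $L^2$ projection of $w_j$ onto the span of $\xi_0,\dots,\xi_{j-1}$.
\item Set $R(j,j)=1$ and
\[
R(j,s)=R(j-1,s)-\alpha\sum_{l=s}^{j-1}\Gamma(j,l)R(l,s)\qquad(0\le s<j).
\]
\item Set
\[
Y_j=\sum_{s=1}^jR(j,s)w_s,\qquad K(j,l)=R(j,0)R(l,0)+\alpha\E[Y_jY_l]\quad(l\le j),\qquad d_j=\xi_j-Y_j .
\]
\end{enumerate}
\end{alg}

\begin{remark}
The kernel $K$ is a Gram matrix, so the Gaussian sequence can be extended at each step. For small $\Delta$, Lemma \ref{lemA} shows that the coefficients $\Gamma(j,l)$ are unique. The term $Y_j$ is the effect on a row of its own earlier projections.
\end{remark}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $x_k$ be generated by any of the four methods in Algorithm \ref{alg1}. Then the limit
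\[
q(t)=\lim_{\Delta\to0}K(\lfloor t/\Delta\rfloor,\lfloor t/\Delta\rfloor)
\]
exists uniformly on bounded intervals, and for every $T<\infty$,
\begin{equation}\label{maineq}
\sup_{0\le t\le T}\left|\frac{\|x_{\lfloor tn\rfloor}-x_\natural\|_2^2}{\|x_\natural\|_2^2}-q(t)\right|\longrightarrow0\quad\text{in probability}.
\end{equation}
For each fixed $t$, the relative residual $\|r_{\lfloor tn\rfloor}\|_2^2/\|r_0\|_2^2$ tends in probability to $\lim_{\Delta\to0}\E[\rho^2d_{\lfloor t/\Delta\rfloor}^2]/\E\rho^2$, and this limit exists.
\end{theorem}

\begin{remark}\label{res}
Let $x_\star=A^\dagger b$. The iterates lie in the row space of $A$, and $\|x_\star\|_2^2/\|x_\natural\|_2^2\to\min(\alpha,1)$. Hence the relative solution error $\|x_{\lfloor tn\rfloor}-x_\star\|_2^2/\|x_\star\|_2^2$ tends to $(q(t)-(1-\alpha)_+)/\min(\alpha,1)$.
\end{remark}

The rest of this section gives two estimates for the recursion that are uniform in $\Delta$. Let $\Delta$ be small, and let $j\le J=\lfloor T/\Delta\rfloor+2$. Denote by $t_1<\dots<t_N$ the indices $t<j$ with $a_{t+1}=1$. Let $h$ be the minimum of $1$ and the gaps $\Delta(t_{i+1}-t_i)$. Let $h_+$ be the same minimum after $j$ is appended to the list. For every fixed $C_1\ge1$ there is a $C$ with
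\begin{equation}\label{gaps}
\E[C_1^N\mathbf 1\{h_+\le y\}]\le Cy,\qquad
\E[C_1^N\mathbf 1\{h\le y\}\mid a_s=1]\le Cy\qquad(0<y\le1).
\end{equation}
This follows from a union bound over pairs of nearby indices. Indeed $p\le C\Delta$, and $\E C_1^N$ stays bounded when up to three of the $a_l$ are set to one.

\begin{lemma}\label{lemA}
For small $\Delta$ and $s\le j\le J$, we have $c\le K(j,j)\le C$, $|R(j,s)|\le C$ and $\nu_j(\{\rho\}\times B)\le C|B|$. Moreover, for all real $\phi_0,\dots,\phi_j$,
\begin{equation}\label{riesz}
\Big\|\phi_0\xi_0+\sum_{l=1}^j\phi_l(\xi_l-\xi_{l-1})\Big\|_{L^2}^2\ge c\Big(\phi_0^2+\Delta\sum_{l=1}^j\phi_l^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vectors $e_j=(R(j,0),-\sqrt\alpha\,Y_j)$ in $\R\oplus L^2$ have Gram matrix $K$, and
\begin{equation}\label{incr}
e_j-e_{j-1}=-(0,\sqrt\alpha\,w_j)-\alpha\sum_{l<j}\Gamma(j,l)e_l .
\end{equation}
Clearly $\|d_j\|_{L^2}\le C\|e_j\|$. Since $a_j$ is independent of the past, $\E w_j^2\le C\Delta\|e_{j-1}\|^2$, and $|\E[w_jX]|\le C\Delta\|e_{j-1}\|\,\|X\|_{L^2}$ for every $X$ determined before window $j$. Thus the sum in (\ref{incr}) has norm at most $C\Delta\|e_{j-1}\|$, and so does the projection of $e_j-e_{j-1}$ onto the span of $e_0,\dots,e_{j-1}$. It follows that
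\begin{equation}\label{lip}
|K(j,j)-K(j-1,j-1)|\le C\Delta K(j-1,j-1),
\end{equation}
which gives the bounds on $K(j,j)$.

With probability at least $c$ the row has not been sampled before window $j$, and then $d_{j-1}=\xi_{j-1}$. By (\ref{big}) and the symmetry of the rule,
\begin{equation}\label{diff}
\E w_j^2\ge cp\,\E d_{j-1}^2\ge c\Delta .
\end{equation}
Hence $\|e_j-e_{j-1}\|^2\ge c\Delta$. Let $X_j$ be the sum inside the norm in (\ref{riesz}). Then
\[
\|X_j\|^2\ge\|X_{j-1}\|^2-C\Delta|\phi_j|\,\|X_{j-1}\|+c\Delta\phi_j^2
\ge(1-C'\Delta)\|X_{j-1}\|^2+\tfrac c2\Delta\phi_j^2
\]
in the $L^2$ norm. Iterating proves (\ref{riesz}).

To bound $R$, let $\chi(j,s)=\sum_{l=s}^{j-1}\Gamma(j,l)$. This is the coefficient of $\xi_s-\xi_{s-1}$ in the projection of $w_j$, where $\xi_{-1}=0$. Since $\xi$ is independent of $a$, it is the average of the coefficients $\chi_a(j,s)$ computed conditionally on $a$. These vanish unless $a_j=1$. Given $a$, the variable $w_j$ depends on $\xi$ only through $\xi_{t_1},\dots,\xi_{t_N}$. So $\chi_a(j,\cdot)$ is constant on $[0,t_1]$ and on each block $(t_i,t_{i+1}]$. Put $h_s=1$ for $s\le t_1$, and $h_s=\Delta(t_{i+1}-t_i)$ for $s\in(t_i,t_{i+1}]$. By (\ref{riesz}),
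\[
h_s\,\chi_a(j,s)^2\le C\,\E[w_j^2\mid a].
\]
Given $a_j=1$ and $y<1$, the event $h_s\le y$ requires a sampled index just before $s$, and so has probability at most $Cy$. If $y<\Delta(j-s)$, it also requires one just after $s-1$ that differs from $j-1$, and the probability is at most $Cy^2$. Therefore $\E[h_s^{-1}\mid a_j=1]\le C(\Delta(j-s))^{-1/2}$. The Cauchy--Schwarz inequality gives
\[
|\chi(j,s)|\le C\Delta\,(\Delta(j-s))^{-1/4}.
\]
Put $D(s,s)=1$ and $D(j,s)=R(j,s)-R(j-1,s)$ for $j>s$. Step 3 of Algorithm \ref{alg2} becomes $D(j,s)=-\alpha\sum_{l=s}^{j-1}\chi(j,l)D(l,s)$. Choose $C_2$ so large that $\alpha\sum_{j>l}e^{-C_2\Delta(j-l)}|\chi(j,l)|\le1/2$ for all $l$. Then $\sum_{j\ge s}e^{-C_2\Delta(j-s)}|D(j,s)|\le2$, and hence $|R(j,s)|\le C$.

Finally, fix $a$ and $\rho$. For each of the $2^N$ possible decision sequences, $d_j$ equals $\xi_j$ minus a fixed combination of the $\xi_{t_i}$. By (\ref{riesz}), each of these Gaussian variables has variance at least $ch_+$. So $d_j$ has a density bounded by $C\,\E[2^Nh_+^{-1/2}]$, which is at most $C$ by (\ref{gaps}).
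\end{proof}

Next we perturb the covariance and the selection probabilities, keeping $R$ fixed. Consider random variables listed in the order
\begin{equation}\label{row}
\rho,\ g_0,\ F_1,\ a_1,\ \hat\sigma_1,\ g_1,\ \dots,\ F_J,\ a_J,\ \hat\sigma_J,\ g_J .
\end{equation}
We call them a \emph{row process} if the following hold. We have $\rho\sim\pi$ and $F_j\in[0,1]$. Each $g_j$ is standard normal, each $a_j$ is Bernoulli with mean $p$, and each of them is independent of its predecessors. Given its predecessors, $\hat\sigma_j$ is Bernoulli with mean $a_jF_j$.

Let $g=(g_0,\dots,g_J)$, and let $\ell_j\in\R^{J+1}$ be deterministic and supported on $\{0,\dots,j\}$. Define
\begin{equation}\label{shadow}
\hat\xi_j=\ell_j^Tg,\qquad\hat Y_j=\sum_{s=1}^jR(j,s)\hat\sigma_s\hat d_{s-1},\qquad\hat d_j=\hat\xi_j-\hat Y_j .
\end{equation}
Let $\hat\nu_j$ be the law of $(\rho,\hat d_j)$, and put
\[
\mu_j=\max_{l,l'\le j}|\ell_l^T\ell_{l'}-K(l,l')|,\qquad
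\varphi_j=\|F_j-f(\rho,\hat d_{j-1};\nu_{j-1})\|_{L^2}.
\]
Write $\bar\Gamma(j,l)=\sum_{s=l+1}^jR(j,s)\Gamma(s,l)$ for the coefficients of the projection of $Y_j$ onto the $\xi_l$.

\begin{lemma}\label{lemS}
Let $0<\gamma<1/2$, $L=\ln(1/\gamma)$ and $B_j=\gamma+\Delta\sum_{s=1}^j(\varphi_s+L\mu_{s-1})$. If $\mu_{j-1}\le1$, then for $l\le j$,
\begin{equation}\label{S1}
\big|\E[\hat Y_j\hat Y_l]-\E[Y_jY_l]\big|+\Big\|\E[\hat Y_jg]-\sum_{s<j}\bar\Gamma(j,s)\ell_s\Big\|_2\le CB_j .
\end{equation}
If $\mu_j\le1$, then
\begin{equation}\label{S2}
|\hat\nu_j-\nu_j|_K\le C(B_j+L\mu_j).
\end{equation}
\end{lemma}

\begin{proof}
Since $R$ is bounded, for every decision sequence we have
\begin{equation}\label{env}
\max_{l\le j}|\hat Y_l|+\sum_{i\le N}|\hat d_{t_i}|\le C^N\sum_{i\le N}|\hat\xi_{t_i}| .
\end{equation}
The right side has bounded moments of every fixed order, also given $a_s=1$.

We first replace each $F_s$ by $f(\rho,\hat d_{s-1};\nu_{s-1})$, and couple the old and the new decisions through common uniform variables. Given the past and no earlier disagreement, a disagreement in window $s$ has probability $p|F_s-f(\rho,\hat d_{s-1};\nu_{s-1})|$. It is independent of the later $a_l$ and $g_l$. The quantities to be estimated are expectations of indicators, of $\hat Y_j\hat Y_l$, and of $\hat Y_ju^Tg$ with $\|u\|_2=1$. By (\ref{env}) and the Cauchy--Schwarz inequality, each changes by at most $C\Delta\sum_{s\le j}\varphi_s$.

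Now condition on $a$. After the replacement, $\hat Y_j$ and $Y_j$ are the same function $\Psi$ of $(\hat\xi_{t_i})$ and of $(\xi_{t_i})$, respectively, and of $\rho$ and independent uniform variables. The same holds for $\hat Y_l$ and $Y_l$. Let $\hat\Sigma$ and $\Sigma$ be the two covariance matrices. By (\ref{riesz}), $\lambda_{\min}(\Sigma)\ge ch$. Hence $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ satisfies
\[
x:=\|W-I\|_F\le CN\mu_{t_N}/h .
\]
If $x\le1/4$, the $\chi^2$ divergence of $N(0,W)$ from $N(0,I)$ is $\det(I-(W-I)^2)^{-1/2}-1\le Cx^2$. So the expectation of any function changes by at most $Cx$ times its $L^2$ norm under $N(0,I)$. This bounds the conditional version of the first term in (\ref{S1}) by $C^Nx$.

For the second term, let $G$ be $\Sigma^{-1/2}$ times the matrix with rows $\ell_{t_i}^T$, so that $GG^T=W$. View $\Psi$ as a function of the whitened vector $z$. By Gaussian regression, the vector in (\ref{S1}) is the average over $a$ of
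\[
\E[\hat Y_jg\mid a]-G^T\E_{N(0,I)}[\Psi z].
\]
If $x\le1/4$, the first part equals $G^TW^{-1}\E_{N(0,W)}[\Psi z]$, so the difference has norm at most $C^Nx$. If $x>1/4$, Bessel's inequality bounds the two parts by $C^N$ and $C^N\sqrt{1+x}$, and (\ref{env}) bounds the first term of (\ref{S1}) by $C^N$.

In all cases the conditional error is at most $C^N\min(x,\sqrt x)$. By (\ref{gaps}), its expectation is at most
\[
\E[C^Nh^{-1/2}\mathbf 1\{h<\gamma^2\}]+\sum_{s\le j}p\,\mu_{s-1}\E\Big[\frac{C^N}{\max(h,\gamma^2)}\,\Big|\,a_s=1\Big]
\le C\gamma+CL\Delta\sum_{s\le j}\mu_{s-1}.
\]
This proves (\ref{S1}). For (\ref{S2}), append $j$ to the list of indices. The conditional laws then differ in total variation by at most $C\min\{1,(N+1)\mu_j/h_+\}$. By (\ref{gaps}), the expectation of this bound is at most $C(\gamma+L\mu_j)$.
\end{proof}

\section{Convergence to the limiting curve}\label{sec4}
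In this section we prove Theorem \ref{main}. By conditioning and scaling, we may assume that $x_\natural$ is deterministic and $\|x_\natural\|=1$. Let $\bar\be_k=x_\natural-x_k$. Group the steps into windows $j=1,\dots,J$ of $\lfloor\Delta n\rfloor$ steps each. We realize the random choice in step $k$ by applying the inverse distribution function to a uniform variable $\omega_k$.

The symbol $o(1)$ refers to $n\to\infty$ with $\Delta$ fixed. The symbol $\eta$ denotes positive deterministic quantities that do not depend on $n$ and tend to zero with $\Delta$. Let $\mathcal G$ be the event that $\|U\|_2\le C$ and all entries of $UU^T-I$ are at most $n^{-1/3}$ in absolute value. Its probability tends to one.

\medskip\noindent\textbf{Step 1: a frozen trajectory.}
Choose an integer $M=M(\Delta)\to\infty$ with $M^{3M}\sqrt\Delta\to0$. Let $\bar z_k$ be the restriction of $U\bar\be_k$ to $\tau_k$. Among the numbers $\gamma_0=M^{3l}\sqrt\Delta$ with $0\le l<M$, there is one for which
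\begin{equation}\label{pig}
\E\,\#\{k:\ \gamma_0<\|\bar z_k\|_\infty\le M^3\gamma_0\}\le Cn/M ,
\end{equation}
because these intervals are disjoint. Call step $k$ \emph{negligible} if $\|\bar z_k\|_\infty\le\gamma_0$.

Let $\ba_j\in\{0,1\}^m$ mark the rows sampled in window $j$. Put $\bsig_j^{(i)}=1$ if the first step $k$ of this window with $i\in\tau_k$ is not negligible and has $i\in\mathcal J_k$. Otherwise put $\bsig_j^{(i)}=0$. Define $\be_0=x_\natural$ and
\begin{equation}\label{frozen}
\bd_{j-1}=U\be_{j-1},\qquad\bw_j=\bsig_j\circ\bd_{j-1},\qquad\be_j=\be_{j-1}-U^T\bw_j .
\end{equation}
Let $\mathbf c_k$ be the part of $\bw_j$ that belongs to step $k$, and interpolate by $\tilde\be_0=\be_0$ and $\tilde\be_{k+1}=\tilde\be_k-U^T\mathbf c_k$. If $\Pi_k$ projects onto the span of the rows in $\mathcal J_k$, then
\[
\bar\be_{k+1}-\tilde\be_{k+1}=(I-\Pi_k)(\bar\be_k-\tilde\be_k)+(U^T\mathbf c_k-\Pi_k\tilde\be_k).
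\]
The two terms are orthogonal. So the squared Euclidean distance between the trajectories grows by at most $s_k=\|U^T\mathbf c_k-\Pi_k\tilde\be_k\|_2^2$.

On $\mathcal G$, a negligible step has $s_k\le C\gamma_0^2+C\|U_{\tau_k}(\bar\be_k-\tilde\be_k)\|_2^2$. Any other step has
\[
s_k\le C\|U_{\tau_k}(\tilde\be_k-\be_{j-1})\|_2^2+C{\sum}'|\bd_{j-1}^{(i)}|^2+o(1)\|U_{\tau_k}\be_{j-1}\|_2^2,
\]
where $\sum'$ runs over the rows of $\tau_k$ that were already sampled in the window. The sample $\tau_k$ is independent of $U$ and of the past. Also $\|\tilde\be_k-\be_{j-1}\|\le C\|\ba_j\circ\bd_{j-1}\|$, and each entry of $\ba_j$ has conditional mean at most $C\Delta$. With expectations restricted to $\mathcal G$, we obtain
\[
\E s_k\le C\big(\gamma_0^2+\E\|\bar\be_k-\tilde\be_k\|^2+\Delta\,\E\|\be_{j-1}\|^2\big).
\]
Since $\|\bar\be_k\|\le1$ and $\Delta\le\gamma_0^2$, Gronwall's inequality gives
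\begin{equation}\label{close}
\E\big[\mathbf 1_{\mathcal G}\max_k\|\bar\be_k-\tilde\be_k\|^2\big]\le C\gamma_0^2,\qquad
\E\big[\mathbf 1_{\mathcal G}\|\bar\be_k-\be_{j-1}\|^2\big]\le C\gamma_0^2\quad(k\text{ in window }j).
\end{equation}

\medskip\noindent\textbf{Step 2: near ties are rare.}
Fix $0<\vartheta<1/4$. We claim that, with probability tending to one,
\begin{equation}\label{ties}
\#\{i:\ y\le|\bd_j^{(i)}|\le(1+\vartheta)y\}\le\frac{Cm}{\ln(1/\vartheta)}\qquad\text{for all }j\le J\text{ and }y>0 .
\end{equation}
Condition on the samples. There are at most $2^{\beta J\Delta n}$ possible arrays $(\bsig_j)$. Fix one of them and run (\ref{frozen}) with it. Lemma \ref{lemG} applies with $\bv_0=\be_0/\sqrt n$, so the vectors $g^{(i)}=(\bg_0^{(i)},\dots,\bg_J^{(i)})$ are independent and standard Gaussian. By (\ref{cond}), $\bd_j$ lies in the span of $\bg_0,\dots,\bg_j,\bw_1,\dots,\bw_j$. By induction on $j$, it follows that $\bd_j^{(i)}=u^Tg^{(i)}$, where the random vector $u$ is common to all rows with the same pattern $(\bsig_1^{(i)},\dots,\bsig_J^{(i)})$.

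Every set $\{g:\ y\le|u^Tg|\le(1+\vartheta)y\}$ has Gaussian measure at most $\vartheta$. There is a finite family of sets of measure at most $2\vartheta$, depending only on $J$ and $\vartheta$, such that each of these sets lies in a member of the family. To construct it, normalize $u$, take a fine net of the parameters $(u,y)$ that are relevant inside a large ball, enlarge the sets slightly, and add the exterior of the ball.

Assign a member of the family to each of the $2^J$ patterns. The probability that at least $xm$ rows fall into their assigned sets is at most $2^m(2\vartheta)^{xm}$. Take $x=C/\ln(1/\vartheta)$ with $C$ large. A union bound over the assignments and the arrays proves (\ref{ties}).

\medskip\noindent\textbf{Step 3: the decisions carry little extra information.}
For step $k$ in window $j$, let $z_k$ be the restriction of $\bd_{j-1}$ to $\tau_k$. Let $\mathcal J_k'$ be the output of the rule for the distances $z_k$, the norms $\rho_i$ and the same $\omega_k$. The \emph{predicted outcome} of the step is ``negligible'' if $\|z_k\|_\infty\le M^2\gamma_0$, and $\mathcal J_k'$ otherwise. The \emph{actual outcome} is ``negligible'' if the step is negligible, and $\mathcal J_k$ otherwise.

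By (\ref{close}), $\|\bar z_k-z_k\|_\infty\le M\gamma_0$ except with probability $C/M^2+o(1)$. Suppose that this bound and $\mathcal G$ hold, and that the step is not counted in (\ref{pig}). If the step is negligible, the prediction is correct. Otherwise $\|z_k\|_\infty>M^2\gamma_0$, and the true distances and norms differ from those used in the prediction by $C\|z_k\|_\infty/M$ and $o(1)$ at most. By (\ref{thr}), the two index sets then agree unless some $y_r$ computed from $z_k$ is within a factor $1\pm C/M$ of $T_r>0$. Conditioning on the other rows of the sample and using (\ref{ties}), we see that this has probability at most $C/\ln M+o(1)$. If the index sets agree, the outcomes differ with conditional probability at most $C/M$.

Let $\mathcal D$ be the list of mispredicted steps together with their actual outcomes, recorded as positions in the sample. We have shown that $\E|\mathcal D|\le(\eta+o(1))n$. Each step contributes one of at most $2^\beta+1$ symbols. By subadditivity and concavity, the Shannon entropy satisfies
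\begin{equation}\label{ent}
H(\mathcal D)\le(\eta+o(1))n .
\end{equation}

\medskip\noindent\textbf{Step 4: restoring independence.}
Form the vectors $\bu_j,\bv_j,\bg_j',\bg_j$ from the actual sequence (\ref{frozen}). Let $\Theta$ collect the vectors $\bg_j',\bg_j$ and the variables $\tau_k,\omega_k$. For a fixed list $D$, consider the scheme that uses the predicted outcomes except where $D$ overrides them. Lemma \ref{lemG} applies to it, so its collection has a product law $\mathsf Q$ that does not depend on $D$. On the event $\{\mathcal D=D\}$ this collection equals $\Theta$. Hence the conditional law of $\Theta$ on that event is at most $\mathsf Q/\Pr(\mathcal D=D)$, and
\[
\KL\big(\mathrm{law}(\mathcal D,\Theta)\,\big\|\,\mathrm{law}(\mathcal D)\otimes\mathsf Q\big)\le H(\mathcal D).
\]

Apply the chain rule in the following order. First comes $\bg_0$. Then, for each window, come its variables $\tau_k,\omega_k$, its part of $\mathcal D$, and $\bg_j',\bg_j$. All terms are nonnegative. So the expected relative entropies of the conditional laws of the $\bg_j'$ and $\bg_j$, with respect to $N(0,I)$, sum to at most $H(\mathcal D)$. Apply Lemma \ref{lemT} to each conditional law, using independent randomization. We obtain standard Gaussian vectors $\tilde\bg_j',\tilde\bg_j$, each independent of everything that precedes it, with
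\begin{equation}\label{transport}
\sum_j\E\big(\|\bg_j-\tilde\bg_j\|^2+\|\bg_j'-\tilde\bg_j'\|^2\big)\le2H(\mathcal D)/n .
\end{equation}
The vectors $\be_j$ and $\bd_j$ are determined by the variables up to $\bg_j$. The samples of each window remain independent of everything that precedes them.

Define
\[
\Xi=\frac1{\sqrt n}\sum_{j=0}^J\tilde\bg_j\bv_j^T,\qquad S=\sum_{j=1}^J\bv_j\bu_j^T,\qquad\mathcal E=UQ_J-\Xi-S^T .
\]
The trajectory does not depend on the auxiliary vectors, so $\E\|P_j\bn_j\|_2^2$ and $\E\|Q_{j-1}\bn_j'\|_2^2$ are at most $J$. Therefore (\ref{cond}), (\ref{ent}) and (\ref{transport}) give
\begin{equation}\label{small}
\E\|\mathcal E\|_F^2\le\eta+o(1).
\end{equation}
Also $\|\Xi\|_2\le\sqrt\alpha+o(1)$ in probability, $S$ is an isometry on the span of the $\bw_j$, and $S^T\be_0=0$.

We have $\be_j-\be_{j-1}=-(S+\Xi^T+\mathcal E^T)\bw_j$. Add and subtract $\alpha\sum_l\Gamma(j,l)\be_l$, and solve the resulting linear recursion with the kernel $R$ of Algorithm \ref{alg2}. With $\bY_j=\sum_{s=1}^jR(j,s)\bw_s$, we get
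\begin{align}
\be_j&=R(j,0)\be_0-S\bY_j-\boldsymbol\zeta_j,\qquad
\boldsymbol\zeta_j=(\Xi+\mathcal E)^T\bY_j-\alpha\sum_{l<j}\bar\Gamma(j,l)\be_l,\label{col}\\
\bd_j&=\Xi\be_j-\bY_j-S^T\boldsymbol\zeta_j+\mathcal E\be_j .\label{rowid}
\end{align}

\medskip\noindent\textbf{Step 5: comparison with the recursion.}
Let $\hat\bsig_j^{(i)}=1$ if the first step $k$ of window $j$ with $i\in\tau_k$ has $i\in\mathcal J_k'$, and let $\hat\bsig_j^{(i)}=0$ otherwise. Let $\mathbf F_j^{(i)}=f(\rho_i,\bd_{j-1}^{(i)};\nu)$, where $\nu$ is the empirical law of the pairs $(\rho_l,\bd_{j-1}^{(l)})$. Put $\ell_j=(\bv_l^T\be_j/\sqrt n)_{l\le J}$, so that $\ell_j^T\ell_l=\langle\be_j,\be_l\rangle$. Define $\hat\bY_j$ and $\hat\bd_j$ row by row through (\ref{shadow}), using $\tilde\bg$ and $\hat\bsig$. Thus $\hat\bd_j=\Xi\be_j-\hat\bY_j$. The errors to be controlled are
\[
\bp_j=\bd_j-\hat\bd_j,\qquad\varepsilon_j=\min\Big\{1,\ \mu_j+\max_{l\le j}\|\bp_l\|\Big\}.
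\]
Let $Z_j=\|\sum_{s=1}^j\mathbf 1\{\varepsilon_{s-1}<1\}\,\ba_s\circ|\bp_{s-1}|\,\|$. Splitting $\ba_s$ into its conditional mean and a martingale difference gives
\begin{equation}\label{Z}
\E Z_j^2\le C\Delta\sum_{s<j}\E\varepsilon_s^2 .
\end{equation}
Put $\eta'=M^2\gamma_0+(|\mathcal D|/n)^{1/4}+\|\mathcal E\|_F$. By Step 3 and (\ref{small}), $\E\eta'^2\le\eta+o(1)$. We claim that, for each fixed $\gamma\in(0,1/2)$ and $L=\ln(1/\gamma)$,
\begin{equation}\label{key}
\varepsilon_j\le C\Big(\eta'+Z_j+\gamma+L\Delta\sum_{s<j}\varepsilon_s\Big)+o(1)\qquad\text{in probability}.
\end{equation}

Consider the empirical law, over the rows, of the list (\ref{row}) formed from $\rho_i,\tilde\bg_j,\mathbf F_j,\ba_j,\hat\bsig_j$. Let $\Phi$ be a bounded continuous function of the preceding coordinates, and let $\psi$ be bounded and continuous. The empirical averages of
\[
\Phi\cdot(\psi(g_j)-\E_{N(0,1)}\psi),\qquad\Phi\cdot(a_j-p),\qquad\Phi\cdot(\hat\sigma_j-pF_j)
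\]
tend to zero in probability, where in the last two $\Phi$ depends on the coordinates up to $F_j$. For the first, this follows from Step 4. For the other two, the conditional means are $o(1)$. The conditional variances are $O(1/n)$ by the Efron--Stein inequality, because changing one step affects at most $2\beta$ rows. The empirical moments of the $\tilde\bg_j$ also converge.

Convergence in probability can be tested along subsequences. So we may assume that these statements hold almost surely for a countable determining family of test functions. Then every limit point of the empirical laws is the law of a row process. Fix such an outcome. The right side of (\ref{key}) increases with $j$, and $\bp_0=\mathcal E\be_0$. It therefore suffices to prove (\ref{key}) for $j\ge1$ along a subsequence on which $\varepsilon_{j-1}<1$ and on which the empirical laws, $\ell_0,\dots,\ell_{j-1}$ and the $\varepsilon_s$ converge.

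Let $\kappa_s=|\hat\nu_s-\nu_s|_K$ for the limiting row process. Since $\nu_s$ has a bounded density, the corresponding distances for finite $n$ have upper limit at most $\kappa_s$. Apply Lemma \ref{lemR} to the empirical law of $(\rho_i,\bd_s^{(i)},\hat\bd_s^{(i)})$ and pass to the limit. This gives $\varphi_{s+1}\le C(\varepsilon_s+\kappa_s)$ for $s<j$. By (\ref{S2}),
\[
\kappa_s\le C\Big(\gamma+L\varepsilon_s+\Delta\sum_{l<s}\kappa_l\Big).
\]
Gronwall's inequality now yields
\begin{equation}\label{kappa}
\kappa_s\le C(\gamma+L\varepsilon_s)\quad(s<j),\qquad B_j\le C\Big(\gamma+L\Delta\sum_{s<j}\varepsilon_s\Big).
\end{equation}

Call a row exceptional if it is sampled in a mispredicted step. There are at most $\beta|\mathcal D|$ such rows. Entrywise,
\[
|\bw_s-\hat\bsig_s\circ\hat\bd_{s-1}|\le\ba_s\circ\big(|\bp_{s-1}|+M^2\gamma_0+\mathbf 1_{\rm exceptional}\circ|\hat\bd_{s-1}|\big).
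\]
Use $|R|\le C$, the fourth moment in (\ref{env}) and the Cauchy--Schwarz inequality. For $l\le j$ and large $n$, we get $\|\hat\bY_l\|\le C$ and
\[
\|\bY_l-\hat\bY_l\|\le C(Z_j+\eta').
\]
We may assume that $X:=\eta'+Z_j+B_j\le1$, since otherwise (\ref{key}) is trivial. The $\bv_s$-coordinate of $\Xi^T\hat\bY_l/\sqrt n$ is $m/n$ times the empirical average of $\hat Y_lg_s$. So the second term of (\ref{S1}) gives $\|\boldsymbol\zeta_l\|\le CX+o(1)$. By (\ref{col}), for $l,l'\le j$,
\[
\langle\be_l,\be_{l'}\rangle=R(l,0)R(l',0)+\langle\hat\bY_l,\hat\bY_{l'}\rangle+O(X)+o(1).
\]
The first term of (\ref{S1}) then gives $\mu_j\le CX+o(1)$. Finally, by (\ref{rowid}),
\[
\|\bp_l\|\le\|\bY_l-\hat\bY_l\|+\|\boldsymbol\zeta_l\|+\|\mathcal E\be_l\|\le CX+o(1).
\]
Together with (\ref{kappa}), these bounds prove (\ref{key}).

\medskip\noindent\textbf{Step 6: conclusion.}
Let $E_j=\limsup_n(\E\varepsilon_j^2)^{1/2}$, which is nondecreasing in $j$. Take $L^2$ norms in (\ref{key}). By (\ref{Z}), the term $Z_j$ contributes at most
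\[
C\Big(E_j\Delta\sum_{s<j}E_s\Big)^{1/2}\le\frac{E_j}2+C'\Delta\sum_{s<j}E_s .
\]
With $G_j=\eta+\Delta\sum_{s<j}E_s$, we obtain $E_j\le C(\gamma+G_j\ln(1/\gamma))$ for every $\gamma<1/2$. As long as $G_j<1/2$, choose $\gamma=G_j$. Then $E_j\le CG_j\ln(1/G_j)$, and so
\[
\ln(1/G_{j+1})\ge(1-C\Delta)\ln(1/G_j).
\]
By induction, $G_j\le\eta^c$ for all $j\le J$ when $\Delta$ is small. Hence $E_J\to0$ as $\Delta\to0$.

Write $q_\Delta(t)=K(\lfloor t/\Delta\rfloor,\lfloor t/\Delta\rfloor)$. The sequence $\|\bar\be_k\|$ is nonincreasing, so (\ref{lip}), (\ref{close}) and the bound on $E_J$ give
\[
\limsup_n\E\min\Big\{1,\ \sup_{t\le T}\big|\|\bar\be_{\lfloor tn\rfloor}\|^2-q_\Delta(t)\big|\Big\}\le\eta .
\]
The true trajectory does not depend on $\Delta$. By the triangle inequality, the functions $q_\Delta$ are uniformly Cauchy on $[0,T]$ as $\Delta\to0$, and (\ref{maineq}) follows.

For the residual, fix $t\le T$ and let $j=\lfloor t/\Delta\rfloor$. By (\ref{close}) and the bound on $E_J$, the distance $\|U\bar\be_{\lfloor tn\rfloor}-\hat\bd_j\|$ tends to zero in probability when $n\to\infty$ and then $\Delta\to0$. By (\ref{kappa}), so does the distance $|\cdot|_K$ between $\nu_j$ and the empirical law of $(\rho_i,\hat\bd_j^{(i)})$. Both laws have bounded fourth moments by (\ref{env}). Thus $\|r_{\lfloor tn\rfloor}\|_2^2/m-\E[\rho^2d_j^2]$ tends to zero in the same sense. Since $\|r_0\|_2^2/m\to\E\rho^2$, the same Cauchy argument completes the proof of Theorem \ref{main}.\hfill$\square$

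\section{Comparison of the methods}\label{sec5}
Let
\[
\Lambda=\E\sum_{r\in\mathcal J}z_r^2,
\]
where the rule is applied to $\beta$ independent standard normal distances with independent norms of law $\pi$. Let $k(\varepsilon)$ be the first step at which the relative solution error is at most $\varepsilon$.

\begin{corollary}\label{cor1}
Under Assumption \ref{ass}, the function $q$ is positive, continuous and strictly decreasing, and $q(t)=1-\Lambda t+o(t)$ as $t\to0$. If $\alpha\ne1$ and $\varepsilon\in(0,1)$ is fixed, then
\[
\frac{k(\varepsilon)}n\longrightarrow q^{-1}\big((1-\alpha)_++\varepsilon\min(\alpha,1)\big)\quad\text{in probability}.
\]
\end{corollary}

\begin{proof}
Positivity and continuity follow from Lemma \ref{lemA} and (\ref{lip}). By (\ref{incr}), the inner product of $e_{j-1}$ with $e_j-e_{j-1}$ is $-\alpha\E[d_{j-1}w_j]=-\alpha\E w_j^2$. Hence
\[
K(j,j)-K(j-1,j-1)=-\alpha\E w_j^2+O(\Delta^{3/2})=-\Delta\,\E\sum_{r\in\mathcal J}z_r^2+O(\Delta^{3/2}),
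\]
where the sample now has law $\nu_{j-1}^{\otimes\beta}$. Strict monotonicity follows from (\ref{diff}). With probability $1-O(j\Delta)$, none of the $\beta$ rows has been sampled before. Their distances are then independent Gaussians of variance $1+O(j\Delta)$. Since fourth moments are bounded, the expansion at zero follows.

If $\alpha\ne1$, the smallest nonzero singular value of $U$ is bounded below with probability tending to one. On this event and $\mathcal G$, (\ref{big}) shows that each step reduces $\|x_k-x_\star\|_2^2$ in conditional expectation by a factor $1-c_0/n$, with $c_0>0$ independent of $T$. The curve in Remark \ref{res} therefore tends to zero as $t\to\infty$, and the last claim follows from (\ref{maineq}).
\end{proof}

For the sampled methods, the next result proves the equality of performance that was observed in \cite{ZL} with $\beta=m$.

\begin{corollary}
Let Assumption \ref{ass} hold with all $\rho_i$ equal, so that $A$ has i.i.d.\ Gaussian entries. For the same $\beta$ and $\theta$, the sampled GRMK and GRK methods have the same limiting error and residual curves. If $\alpha\ne1$, the ratio of their iteration counts $k(\varepsilon)$ tends to one in probability for every fixed $\varepsilon\in(0,1)$. The same statements hold for the sampled GMBK and GDBK methods.
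\end{corollary}

\begin{proof}
The fluctuations of the row norms do not appear in Algorithm \ref{alg2}. When $\pi$ is a point mass, the residual rule and the distance rule give the same function $f$.
\end{proof}

With unequal row norms, the convergence factor of the GRMK rule in \cite{ZL} is worse than that of the GRK rule. The actual curves need not be ordered in this way.

\begin{corollary}
Let $\theta=1/2$, and let $\pi$ give probability $\beta^{-1/2}$ to $\rho^2=14/5$ and the remaining probability to $\rho^2=1$. Then $\Lambda_{\rm GRMK}/\Lambda_{\rm GRK}\to7/5$ as $\beta\to\infty$. Consequently, for every sufficiently large fixed $\beta$ and every $\alpha$, there is a $t_0>0$ such that $q_{\rm GRMK}(t)<q_{\rm GRK}(t)$ for $0<t<t_0$.
\end{corollary}

\begin{proof}
Put $\ell=2\ln\beta$. Among $\beta^a$ standard normal variables, the largest square is $(a+o(1))\ell$ with probability tending to one. For $0<x<a$, the number of squares above $x\ell$ is $\beta^{a-x+o(1)}$. The weighted means in step 3 of Algorithm \ref{alg1} are bounded in probability. By (\ref{big}), the selection probabilities within $\mathcal I$ differ by bounded factors.

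For the GRK rule the threshold is $(1/2+o(1))\ell$, so the selected row has $z^2/\ell\to1/2$ in probability. For the GRMK rule the largest squared residual is $(7/5+o(1))\ell$, and the threshold is $(7/10+o(1))\ell$. The index set then contains $\beta^{3/10+o(1)}$ rows of norm one and only $\beta^{1/4+o(1)}$ other rows. So the selected row has $z^2/\ell\to7/10$ in probability. The variables $\max_rz_r^2/\ell$ are uniformly integrable, so the expectations converge too. The last claim follows from Corollary \ref{cor1}.
\end{proof}

\begin{remark}
The constants in Sections \ref{sec3} and \ref{sec4} depend on $\beta$ and $T$. Theorem \ref{main} therefore gives no estimate for $\beta=m$, or for $k\to\infty$ with the matrix fixed. Whether the methods that inspect the full residual have a limiting curve when $m/n\to\alpha$ is left open.
\end{remark}

\begin{thebibliography}{99}
\bibitem{K} Kaczmarz S. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. Bull Int Acad Polon Sci Lett A. 1937;35:355--357.
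\bibitem{SV} Strohmer T, Vershynin R. A randomized Kaczmarz algorithm with exponential convergence. J Fourier Anal Appl. 2009;15:262--278.
\bibitem{Ag} Agmon S. The relaxation method for linear inequalities. Canad J Math. 1954;6:382--392.
\bibitem{MS} Motzkin TS, Schoenberg IJ. The relaxation method for linear inequalities. Canad J Math. 1954;6:393--404.
\bibitem{Nu} Nutini J, Sepehry B, Laradji I, Schmidt M, Koepke H, Virani A. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838.
\bibitem{BW} Bai ZZ, Wu WT. On greedy randomized Kaczmarz method for solving large sparse linear systems. SIAM J Sci Comput. 2018;40:A592--A606.
\bibitem{BW2} Bai ZZ, Wu WT. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. Appl Math Lett. 2018;83:21--26.
\bibitem{ZL} Zhang Y, Li H. Greedy Motzkin-Kaczmarz methods for solving linear systems. arXiv:2011.06687.
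\bibitem{NZ} Niu YQ, Zheng B. A greedy block Kaczmarz algorithm for solving large-scale linear systems. Appl Math Lett. 2020;104:106294.
\bibitem{Su} Su Y, Han D, Zeng Y, Xie J. On the convergence analysis of the greedy randomized Kaczmarz method. arXiv:2307.01988.
\bibitem{HN} Haddock J, Needell D. On Motzkin's method for inconsistent linear systems. arXiv:1802.03126.
\bibitem{HM} Haddock J, Ma A. Greed works: an improved analysis of sampling Kaczmarz-Motzkin. arXiv:1912.03544.
\bibitem{DHN} De Loera JA, Haddock J, Needell D. A sampling Kaczmarz-Motzkin algorithm for linear feasibility. SIAM J Sci Comput. 2017;39:S66--S87.
\bibitem{JWJ} Jiang Y, Wu G, Jiang L. A semi-randomized Kaczmarz method with simple random sampling for large-scale linear systems. Adv Comput Math. 2023;49.
\bibitem{CCM} Celentano M, Cheng C, Montanari A. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
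\bibitem{Ge} Gerbelot C, Troiani E, Mignacco F, Krzakala F, Zdeborov\'a L. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591.
\bibitem{FW} Fan Z, Wang L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
\bibitem{Ta} Talagrand M. Transportation cost for Gaussian and other product measures. Geom Funct Anal. 1996;6:587--600.
\bibitem{Bo} Bolthausen E. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm Math Phys. 2014;325:333--366.
\bibitem{BM} Bayati M, Montanari A. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans Inform Theory. 2011;57:764--785.
\end{thebibliography}

\end{document}
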